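# Distributed Hypothesis Testing with a Finite Amount of Communication Whenever Learning Is Possible, Despite Byzantine Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents that must identify the true state of the world, among finitely many hypotheses, from streams of private signals. Sundaram and Mitra showed that reliable agents who know the network diameter can do so in finite time and then stop transmitting. We first prove that, on static directed networks, finite communication requires nothing beyond learnability. For any prior knowledge of the network and any family of possible Byzantine fault sets, if the regular agents can learn asymptotically with unlimited communication, then they can learn in finite time while each emits finitely many content-free pulses. The learning time and the number of pulses have exponential tails, uniformly over adversaries. We then give an algorithm with explicit polynomial bounds for two standard fault models. Finally, we show that in general no algorithm can also bound the *time* of the last transmission.

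## 1 Introduction

Members of a networked system often have to determine the state of an environment that each of them observes only in part. Transmissions consume energy, so it is desirable that the agents eventually fall silent. A compromised agent threatens both goals: it can spread false information, and it can provoke the others into transmitting forever.

We examine these issues in *distributed hypothesis testing*, also called *social learning*, where the state belongs to a set of $m$ hypotheses. Two questions guide the paper: (i) What must the agents know about the network in order to stop communicating? (ii) Does the requirement to stop reduce the number of faults that they can tolerate?

Standard learning rules exchange belief vectors forever [1, 2]. Event-triggering and quantization make these exchanges sparser and shorter [3]. The closest work to ours is that of Sundaram and Mitra [4]. Their Theorem 2 gives finite-time learning with finitely many transmissions on a strongly connected network, provided that all agents are reliable, know the diameter, and can send $m$-bit messages. They propose resilience to adversaries as an extension. Byzantine-resilient learning rules appear in [5, 6, 7]. These rules converge asymptotically, under sufficient graph conditions, and transmit indefinitely. More recently, [8] studied testing exponents under Byzantine faults with ideal signatures and unrestricted messages, and [9] studied Byzantine set intersection for fixed input sets. In distributed computing, [10] considers consensus on inputs that eventually stabilize, and [11] bounds how often Byzantine nodes can disturb a self-stabilizing tree. To our knowledge, no earlier algorithm achieves almost-sure learning with finite total communication in the presence of Byzantine agents.

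### Contributions of this paper

Let $T$ be the random time after which the agents' purely local estimates are correct. It has an exponential tail.

First, we prove that finite-time learning with finite communication is possible *exactly when* asymptotic learning with unlimited communication is possible (Theorem 1). This holds for arbitrary prior knowledge and arbitrary families of fault sets. Every regular agent learns by time $T+O(T^{3/4})$ and emits $4T+O(T^{3/4})$ pulses at most, whatever the adversary does. The theorem removes three requirements of [4, Theorem 2]: the known diameter, the reliability of the agents, and the $m$-bit messages.

Second, since the constants in Theorem 1 can be very large, we give an efficient algorithm with explicit bounds (Theorem 2). It covers the setting of [4] without knowledge of the diameter, the locally bounded adversary of [6], and the optimal number of faults on a known network.

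Third, we give a seven-agent network on which one Byzantine agent can postpone the last transmission of any learning algorithm (Proposition 1).

Several ingredients are classical. Attaching paths to messages and routing over $2f+1$ disjoint paths go back to Dolev [12]. Trusting what $f+1$ neighbors confirm is certified propagation [13], and a similar filter is used in [6]. Our feasibility condition and its necessity proof adapt the cut arguments for reliable broadcast in [14, 15]. Breaking circular support by increasing ranks is familiar from distance-vector routing, and encoding information in transmission times is folklore. The new point is that regular agents can keep their communication finite while faulty agents revise their statements forever.

### Notation and Terminology

A network is a finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without self-loops, whose $n$ vertices are positive integers called *identifiers*. We write $d(j,i)$ for the distance from $j$ to $i$, and $D$ for the diameter. Paths are simple and may consist of one vertex. The number of edges of a path $P$ is $|P|$. Time-steps are $t=1,2,\dots$, and logarithms have base 2.

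## 2 Problem Formulation

Let $\Theta=\{\theta_1,\dots,\theta_m\}$ with $m\ge2$, and let $\theta^*$ be the true state. We use the signal model of [4].

**Assumption 1.** At each time-step, agent $i$ observes a signal from a finite set, with strictly positive law $l_i(\cdot|\theta^*)$. It knows $l_i(\cdot|\theta)$ for all $\theta$. The signal profiles are i.i.d. over time, and may be dependent across agents.

Let $\Pi_i$ be the partition of $\Theta$ in which $\theta$ and $\theta'$ share a cell when $l_i(\cdot|\theta)=l_i(\cdot|\theta')$. Write $\Theta_i^\theta$ for the cell containing $\theta$. The *sources* for a pair of states are
$$\mathcal S(\theta,\theta')=\{i:\Theta_i^\theta\ne\Theta_i^{\theta'}\}.$$

The next definition describes prior knowledge and faults together.

**Definition 1.** A *model* consists of a network $\mathcal G$, a set $\mathcal F\subseteq\mathcal V$ of faulty agents, and a *label* $\lambda_i$ for each agent. The label is a finite string specifying $i$, the identifiers of its in-neighbors, $\Pi_i$, and any other information given to $i$ in advance. The agents in $\mathcal R=\mathcal V\setminus\mathcal F$ are *regular*.

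A *class* $\mathfrak M$ is any set of models. A *scenario* $\sigma$ is a model in $\mathfrak M$ together with a state $\theta$. The *view* of a regular agent $i$ in $\sigma$ is $(\lambda_i,\Theta_i^\theta)$.

The class expresses what the designer knows. For instance, it may consist of one labeled graph with all fault sets of size at most $f$, or of graphs of every size.

All regular agents run one program, which may depend on $\mathfrak M$. Its inputs at agent $i$ are $\lambda_i$, the likelihoods $l_i$, the signals of $i$, and the messages received so far. A regular agent either stays silent or broadcasts to its out-neighbors. A message sent at time $t$ is available at time $t+1$, and the receiver knows which in-neighbor sent it. In a *pulse algorithm* there is only one possible message, called a pulse.

The faulty agents are controlled by an *adversary* that knows the scenario and the whole history, including all signals and random choices. They may send arbitrary messages, and different messages to different out-neighbors.

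### Objective

Each regular agent maintains an estimate $\hat\theta_i(t)\in\Theta$. Its belief vector, in the sense of [4], is the indicator vector of this estimate.

**Problem 1.** Find an algorithm such that, in every scenario and against every adversary, almost surely every regular agent transmits finitely often and has $\hat\theta_i(t)=\theta^*$ for all large $t$.

## 3 A General Result on Learning with Finite Communication

Let $\Psi_i(t)$ be the cell of $\Pi_i$ containing the maximum-likelihood hypothesis for the first $t$ signals of $i$, with ties broken by index. Define
$$T=\min\{t\ge1:\ \Psi_i(s)=\Theta_i^{\theta^*}\text{ for all }s\ge t\text{ and all }i\in\mathcal R\}.$$
The adversary has no influence on $T$.

**Lemma 1.** There is $\rho<1$, depending only on the likelihoods, such that $\mathbb P(T>t)\le nm\rho^t/(1-\rho)$.

*Proof.* Choose $\rho\in(0,1)$ with $\sum_w\sqrt{l_i(w|\theta)l_i(w|\theta')}\le\rho$ whenever $i\in\mathcal S(\theta,\theta')$. This is possible by the Cauchy–Schwarz inequality. If $\Psi_i(s)$ is wrong, then some $\theta\notin\Theta_i^{\theta^*}$ has likelihood ratio at least 1 against $\theta^*$. Markov's inequality for the square root of this ratio bounds the probability by $\rho^s$. Sum over $i$, $\theta$ and $s\ge t$. ∎

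**Definition 2 (Separation).** A class is *separated* if the following holds for all scenarios $\sigma,\sigma'$ with different states and every agent $i$ that is regular in both. The network of $\sigma$ contains a path to $i$ whose agents are all regular in both scenarios, and whose first agent has different views in $\sigma$ and $\sigma'$.

**Theorem 1.** For every class $\mathfrak M$, the following are equivalent.

**(a)** For some assignment of likelihoods to labels, with signals independent across agents, some algorithm satisfies $\mathbb P(\hat\theta_i(t)=\theta^*)\to1$ for every scenario, regular agent and adversary. The algorithm may be randomized and may send unrestricted messages forever.

**(b)** $\mathfrak M$ is separated.

**(c)** There is a deterministic pulse algorithm with the following property. For each model in $\mathfrak M$ there is a constant $C$ such that, for all likelihoods, states and adversaries, and on every sample path with $T<\infty$, each regular agent

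- has $\hat\theta_i(t)=\theta^*$ for all $t\ge T+CT^{3/4}$, and
- emits at most $4T+CT^{3/4}$ pulses in total.

Here likelihoods are always understood to induce the partitions specified by the labels. By Lemma 1, (c) solves Problem 1 and implies (a). We prove (a)⇒(b) now, and (b)⇒(c) in Section 5.

*Proof of (a)⇒(b).* Suppose that separation fails for $\sigma,\sigma'$ and $i$. Let the two states be $\theta\neq\theta'$, and use primes for the objects of $\sigma'$. Let $U$ be the set of agents having a path to $i$ in $\mathcal G$ that lies within $\mathcal R\cap\mathcal R'$. Each $u\in U$ has the same view in both scenarios. It therefore has the same label, in-neighbors and signal law in both. Any in-neighbor of $u$ outside $U$ belongs to $\mathcal F\cup\mathcal F'$.

Build a system containing one shared copy of each agent in $U$, a *first copy* of each agent in $\mathcal R\setminus U$, and a *second copy* of each agent in $\mathcal R'\setminus U$. All run the algorithm on independent signals. First copies use the labels and signal laws of $\sigma$, and second copies use those of $\sigma'$. Connect them as follows.

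- A first copy hears the shared or first copies of its in-neighbors in $\mathcal G$, and nothing from $\mathcal F$.
- A second copy hears the shared or second copies of its in-neighbors in $\mathcal G'$, and nothing from $\mathcal F'$.
- An in-neighbor of $u\in U$ has at most one copy in the system. Agent $u$ hears that copy, or nothing if there is none.

The shared and first copies perform an execution of $\sigma$, against an adversary that simulates the second copies and passes their messages to $U$ through $\mathcal F$. Likewise, the shared and second copies perform an execution of $\sigma'$. By (a), $\hat\theta_i(t)$ converges in probability to both $\theta$ and $\theta'$, a contradiction. ∎

To illustrate the theorem, say that a labeled network has *$f$-fans* if, for all $\theta\ne\theta'$ and $i\notin\mathcal S(\theta,\theta')$, there are $2f+1$ paths from $\mathcal S(\theta,\theta')$ to $i$ that pairwise share only $i$.

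**Corollary 1.** One algorithm achieves (c) on all models with $f$-fans and $|\mathcal F|\le f$, without knowledge of the size, diameter or topology. On a labeled network without $f$-fans, (a) fails against $f$ faults even if the network is known.

*Proof.* Take scenarios with states $\theta\ne\theta'$ and an agent $i$ regular in both. A source for $\theta,\theta'$ in $\sigma$ that is regular in both has different views, since either its label or its cell differs. So assume that $i$ is not a source. One of the $2f+1$ paths to $i$ in $\mathcal G$ avoids $\mathcal F\cup\mathcal F'$. Walk backward along it from $i$. If the current agent has equal views, then its predecessor is also its in-neighbor in $\mathcal G'$, and is thus regular in both scenarios. We meet an agent with different views at the source, if not earlier. Hence the class is separated.

If there are no $f$-fans, Menger's theorem gives $\theta,\theta',i$ and a set $X\subseteq\mathcal V\setminus\{i\}$ of size at most $2f$ that meets every path from $\mathcal S(\theta,\theta')$ to $i$. Split $X$ into $\mathcal F$ and $\mathcal F'$, each of size at most $f$. The resulting scenarios have identical labels, so only sources have different views. They violate separation. ∎

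Strong connectivity and global identifiability, which means that every $\mathcal S(\theta,\theta')$ is nonempty, give $0$-fans. Thus the case $f=0$ covers every network considered in [4].

## 4 Towards a Resilient Algorithm That Falls Silent: Gaining Intuition

### 4.1 When May an Agent Stop Relaying?

In the algorithm of [4], any transmission wakes the network, so one faulty agent can keep it awake forever. A fixed quota on revisions does not help, because an honest source may change its estimate any number of times. Nor can a relay tell whether the latest revision is honest.

**Key Insight.** An agent that has identified the state can announce this *verdict* in place of relaying further evidence. A correct verdict excludes every wrong scenario that the withheld evidence could have excluded. We therefore give each agent a relaying budget, which grows only when its verdict is missing or has just changed.

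### 4.2 How Can Wrong Verdicts Be Removed?

Verdicts are derived from other verdicts, so a cycle of agents could sustain an early mistake. We give each verdict a stamp exceeding the stamps of all the evidence behind it. A mistake can then survive only by acquiring ever larger stamps.

**Key Insight.** Once the local estimates settle, the stamps on wrong verdicts of regular agents must grow roughly as fast as the square root of the elapsed time. An agent that ignores stamps above $t^{1/3}$ eventually sees none of them.

## 5 A Finite-Communication Algorithm for Every Separated Class

We call Algorithm 1 the Scenario Elimination (SE) algorithm. It applies the process of elimination of [4] to whole scenarios.

### 5.1 Components of the SE Algorithm

#### Claims

A *claim* is a triple $c=(P,x,v)$. Its *path* $P$ is a nonempty sequence of distinct identifiers, whose first entry is the *origin*. Its *stamp* $v$ is a positive integer. Its *content* $x$ is either a view, in which case $c$ is a *report*, or a hypothesis, in which case $c$ is a *verdict*.

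A report is *true in* a scenario if its origin is regular there and has view $x$. A verdict is true in a scenario if $x$ is its state. A claim *refutes* a scenario if it is not true there, although its path contains no agent that is faulty there.

#### Slots

Fix a prefix-free binary code for the countably many pairs $(P,x)$, with lengths $\ell(P,x)$. Encode $c$ by appending the Elias delta code of $v$ [16]. This code is prefix-free and has length $\lfloor\log v\rfloor+2\lfloor\log(1+\lfloor\log v\rfloor)\rfloor+1$. The *weight* of $c$ is 2 raised to the total length:
$$w(c)=2^{\ell(P,x)}g(v),\qquad v<g(v)\le2v(1+\log v)^2, \tag{1}$$
where $g$ is nondecreasing. By Kraft's inequality, at most $b$ claims have weight at most $b$.

Time $t$ is a *slot* of $c$ if the binary digits of $t$, read from the least significant one and padded with zeros, begin with the codeword of $c$. The slots of $c$ recur with period $w(c)$. No time is a slot of two claims.

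An agent announces a claim by a pulse in one of its slots, and withdraws it by a second such pulse. A claim $c$ is *live* at $i$ at time $t$ if its path omits $i$, its path ends at an in-neighbor $j$ of $i$, and $j$ has sent $i$ a pulse in exactly one slot of $c$ before $t$.

#### Local information and levels

Agent $i$ refreshes its local estimate only at fourth powers, using $\bar\Psi_i(t)=\Psi_i(\lfloor t^{1/4}\rfloor^4)$. Let $k_i(t)$ be one plus the number of changes of $\bar\Psi_i$ up to time $t$.

The agent also keeps a nondecreasing integer *level* $b_i(t)$. A live claim is *visible* to $i$ at time $t$ if its weight is at most
$$\beta_i(t)=\min\{b_i(t-1),\,t^{1/3}\}.$$

> **Algorithm 1 (SE algorithm), for agent $i$.**
>
> Initialize $b_i(0)=0$, $\Gamma_i(0)=\emptyset$ and $\hat\theta_i(0)=\theta_1$. At each time $t\ge1$:
>
> 1. Consider the scenarios in which $i$ is regular with view $(\lambda_i,\bar\Psi_i(t))$ and which no visible claim refutes. Let $\Gamma_i(t)$ be the set of their states.
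> 2. If $\Gamma_i(t)$ is a singleton equal to $\Gamma_i(t-1)$, keep the level unchanged. Otherwise *raise* it: $b_i(t)=b_i(t-1)+1$.
> 3. If $\Gamma_i(t)=\{\theta\}$, set $\hat\theta_i(t)=\theta$. Otherwise keep the previous estimate.
> 4. *Hold* exactly the following claims:
>    - the report $((i),(\lambda_i,\bar\Psi_i(t)),k_i(t))$;
>    - the verdict $((i),\theta,b_i(t))$, if $\Gamma_i(t)=\{\theta\}$;
>    - the *extension* of each visible claim, obtained by appending $i$ to its path.
> 5. If $t$ is a slot of a claim $c$, emit a pulse in two cases: $c$ is held and $i$ has never pulsed for it, or $c$ is not held and $i$ has pulsed for it exactly once.

### 5.2 Analysis of the SE Algorithm

Fix the true scenario $\sigma$, an adversary, and a sample path with $T<\infty$. Call a claim *clean* if its path avoids $\mathcal F$. Let $A$ be the largest value of $2^{\ell(P,x)}$ when $P$ is a path of $\mathcal G$ and $x$ is a hypothesis or a pair $(\lambda_j,\Theta_j^\theta)$ with $j\in\mathcal V$ and $\theta\in\Theta$. Put $h(v)=Ag(v)$. Below, $C$ denotes constants that depend only on $n$ and $A$.

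**Lemma 2 (Delivery).**

(i) If a clean claim $(P,x,v)$ with origin $j_0$ is live at a regular agent at time $t$, then $j_0\in\mathcal R$, and $j_0$ held $((j_0),x,v)$ at some time in $[t-nh(v),t]$.

(ii) Let $(j_0,\dots,j_k)$ be a path of regular agents with $k\ge1$, and let $t>nh(v)$. Suppose that, throughout $[t-nh(v),t]$, agent $j_0$ holds $((j_0),x,v)$ and $\beta_{j_1},\dots,\beta_{j_k}\ge h(v)$. Then $((j_0,\dots,j_{k-1}),x,v)$ is visible to $j_k$ at time $t$.

*Proof.* The times at which a regular agent holds a given claim form an interval. For its own reports, this holds because $k_i$ increases whenever $\bar\Psi_i$ changes. For its own verdicts, it holds because $\Gamma_i$ is constant while $b_i$ is constant. For extensions, the live times of a claim form an interval whatever the sender does, and $\beta_i$ is nondecreasing.

Let $(j,i)$ be an edge between regular agents, and let the path of $c$ end at $j$ and omit $i$. Step 5 and the interval property give:

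$(*)$ $c$ is live at $i$ at time $t$ if and only if $c$ has a slot before $t$ and $j$ held $c$ in the last such slot.

This last slot lies in $[t-w(c),t-1]$, and it exists if $t>w(c)$.

For (i), the last entry of $P$ is an in-neighbor of the receiver and is not in $\mathcal F$, so it is regular. By $(*)$ it held the claim. Unless it is the origin, it held it as the extension of a live clean claim. Repeating this argument shows that $P$ is a path of regular agents in $\mathcal G$ and that $j_0$ held $((j_0),x,v)$. All the claims in this chain therefore have weight at most $h(v)$. Each of the at most $n$ steps goes back in time by at most $h(v)$.

For (ii), suppose that $j_p$ holds $((j_0,\dots,j_p),x,v)$ throughout $[t-(n-p)h(v),t]$, where $p<k$. This claim has weight at most $h(v)$. By $(*)$ it is live, and hence visible, at $j_{p+1}$ throughout $[t-(n-p-1)h(v),t]$. So $j_{p+1}$ holds its extension during that interval. Induction on $p$ completes the proof. ∎

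Set
$$K=\lceil T^{1/4}\rceil,\qquad T_0=K^4,\qquad T_v=T_0+nv\,h(v)\quad(v\ge1).$$
Then $T_0\le T+15T^{3/4}$. For regular $i$, we have $k_i(t)\le K$ at all times, and $\bar\Psi_i(t)=\Theta_i^{\theta^*}$ for $t\ge T_0$.

**Lemma 3 (Mistakes disappear).** If $t\ge T_v$, then every clean claim with stamp at most $v$ that is live at a regular agent at time $t$ is true in $\sigma$.

*Proof.* We use induction on $v$, the case $v=0$ being vacuous. Since $T_v\ge T_{v-1}$, it suffices to consider stamp exactly $v$. By Lemma 2(i), the regular origin $j$ held the original claim at some time $s\ge T_v-nh(v)\ge T_{v-1}$. If it is a report, it is true because $s\ge T_0$.

If it is a verdict for $\theta$, then $\Gamma_j(s)=\{\theta\}$ and $b_j(s)=v$. The claims visible to $j$ at time $s$ had weight at most $v$, so by (1) their stamps were at most $v-1$. By induction the clean ones were true. Hence no visible claim refuted $\sigma$. Since $\bar\Psi_j(s)$ was correct, $\theta^*\in\Gamma_j(s)$, and so $\theta=\theta^*$. ∎

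Define increasing thresholds by $B_0=K$ and $B_{q+1}=h(B_q)$, and put $B=B_{n+1}$ and $H=nB$. Iterating (1) gives
$$B\le CK(1+\log K)^{2n+2}\le CT^{0.3}. \tag{2}$$

**Lemma 4.** There is an integer $T_*$ with $T_0\le T_*\le T+CT^{3/4}$ such that, for all $t\ge T_*$, we have $t^{1/3}\ge B$ and $\theta^*\in\Gamma_i(t)$ for every regular $i$.

*Proof.* By (1), $T_{\lfloor t^{1/3}\rfloor}\le T_0+C_1t^{3/4}$, where $C_1$ depends only on $n$ and $A$. Let $t_1=\max\{2T_0,(2C_1)^4\}$. The right side is at most $t$ when $t\ge t_1$, and also when $T_0+C_1t_1^{3/4}\le t\le t_1$.

Thus, for $t\ge T_0+C_1t_1^{3/4}$, Lemma 3 applies with $v=\lfloor t^{1/3}\rfloor$. Visible claims have stamps at most this value, so none refutes $\sigma$, and $\theta^*\in\Gamma_i(t)$. Take
$$T_*=\big\lceil\max\{T_0+C_1t_1^{3/4},\,B^3\}\big\rceil.$$
The upper bound on $T_*$ follows from $t_1\le CT$ and from (2), which gives $B^3\le CT^{0.9}$ and hence $B^3\le T+C$. ∎

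Call a time $t\ge T_*+H$ *calm* if no regular agent raises its level from a value at most $B$ during $[t-H,t]$. Agents above level $B$ and faulty agents are unrestricted during this window.

**Lemma 5 (Verdicts replace withheld evidence).** If the class is separated and $t$ is calm, then $\Gamma_i(t)=\{\theta^*\}$ for every regular $i$.

*Proof.* One of the $n+1$ disjoint intervals $(B_q,B_{q+1}]$, $0\le q\le n$, contains the level of no regular agent at time $t-H-1$. Fix such a $q$. Call a regular agent *low* if its level at that time is at most $B_q$, and *high* otherwise. The following hold throughout $[t-H,t]$.

- A low agent never raises its level. By Step 2 and Lemma 4, its set $\Gamma$ equals $\{\theta^*\}$. It holds one fixed verdict for $\theta^*$, with stamp at most $B_q$.
- A high agent $j$ has $\beta_j\ge B_{q+1}=h(B_q)$, by the choice of $q$ and Lemma 4.
- Every regular agent holds one fixed report of its view in $\sigma$, with stamp at most $K\le B_q$.

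The first item proves the lemma for low agents. Let $i$ be high, and let $\sigma'$ be a scenario with a state other than $\theta^*$ in which $i$ is regular with view $(\lambda_i,\bar\Psi_i(t))$. Separation gives a path $(j_0,\dots,j_k)$ in $\mathcal G$ with $j_k=i$, whose agents are regular in both scenarios, and such that $j_0$ has different views. Since $i$ has equal views, $k\ge1$.

If the path contains a low agent, let $j_p$ be the last one, and take its verdict. Note that $p<k$. Otherwise let $p=0$, and take the report of $j_0$. In both cases the chosen claim is not true in $\sigma'$, its stamp $v$ is at most $B_q$, and $j_{p+1},\dots,j_k$ are high. Also $nh(v)\le H$.

By Lemma 2(ii), the claim with this content and stamp, and with path $(j_p,\dots,j_{k-1})$, is visible to $i$ at time $t$. Its path contains no faulty agent of $\sigma'$, so it refutes $\sigma'$. Hence $\Gamma_i(t)\subseteq\{\theta^*\}$, and Lemma 4 gives equality. ∎

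*Proof of (b)⇒(c) in Theorem 1.* Over the whole execution, regular agents make at most $n(B+1)$ raises from levels at most $B$. Each prevents at most $H+1$ times from being calm. By (2), the number of times $t\ge T_*+H$ that are not calm is therefore at most
$$N=n(B+1)(H+1)\le CT^{0.6}.$$

Some time in $[T_*+H,\,T_*+H+N]$ is calm, and at that time all regular estimates equal $\theta^*$ by Lemma 5. By Lemma 4, every later singleton $\Gamma_i(t)$ is $\{\theta^*\}$, so the estimates never change again. Learning is thus complete by time $T_*+H+N\le T+CT^{3/4}$.

If $t-1$ and $t$ are both calm, Lemma 5 shows that no regular agent raises its level at time $t$. Hence all regular levels are bounded by
$$b^*=T_*+H+2N\le T+CT^{3/4}.$$
In its lifetime, a regular agent holds at most $K$ reports of its own and at most $b^*$ verdicts of its own. It holds at most $b^*$ extensions, since they come from distinct claims of weight at most $b^*$. It pulses at most twice for each claim. The total is at most $2K+4b^*\le4T+CT^{3/4}$. ∎

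### 5.3 Discussion

The quantities $n$, $A$, $B$ and $T$ appear only in the analysis. The algorithm does not use them. By Lemma 1, the learning time and the number of pulses have exponential tails, uniformly over adversaries.

Any rule whose beliefs converge to the truth in every scenario gives (a), by outputting the hypothesis of largest belief. Theorem 1 therefore yields finite-time learning with finite communication under the conditions of [5, 6], and under any weaker sufficient condition in this model.

Theorem 1 concerns communication, and makes no claim about computation. Step 1 is a finite search for a finite class, but it need not be computable for an arbitrary infinite class. Moreover, $A$ is exponential in the encoded lengths of labels and paths. We next avoid both drawbacks in three standard settings.

## 6 An Efficient Algorithm for Standard Fault Models

A *counter* is an integer sequence $x(0)=0,x(1),\dots$ whose increments $\Delta(r)=x(r)-x(r-1)$ lie in $\{0,1\}$. Maxima, minima and order statistics of counters are counters, because these operations are monotone and commute with adding 1. If $x$ is a counter, then so are its one-round delay and $r-x(r)$.

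To transmit a counter, an agent pulses in round $r$ exactly when $\Delta(r)\ne\Delta(r-1)$, where $\Delta(0)=0$. The receiver toggles its copy of the increment at each pulse. Its reconstruction is a counter even if the sender is faulty. If $x(r)\le k$ for all $r$, then at most $k$ increments equal 1. If $x(r)\ge r-k$ for all $r$, then at most $k$ increments with $r\ge1$ equal 0. In either case the counter costs at most $2k+1$ pulses.

A *plan* gives each agent $i$ a family of *bundles*. A bundle is a set of paths of positive length ending at $i$, called *routes*. An agent *relays* a route if it is an interior vertex of it.

For each $\theta$, agent $i$ transmits a counter $y_i(\theta,\cdot)$, and a counter $z_{P,i}(\theta,\cdot)$ for each route $P$ that it relays. Large values are evidence against $\theta$. Let $Q$ be a common bound on the number of counters that an agent transmits. Round $r$ consists of time-steps $(r-1)Q+1,\dots,rQ$, and the plan assigns each counter of an agent its own position in the round.

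If $j$ precedes $i$ on $P$, let $\hat z_{P,i}$ be the reconstruction at $i$ of $y_j$ when $j$ is the first agent of $P$, and of $z_{P,j}$ otherwise. Let $\max^{(f+1)}$ denote the $(f+1)$-th largest value, or 0 if there are too few values.

> **Algorithm 2 (Clamped Counter algorithm), for agent $i$.**
>
> All counters start at 0. At the first time-step $t$ of round $r\ge1$, perform each of Steps 1–4 for all $\theta$:
>
> 1. $a_i(\theta,r)=a_i(\theta,r-1)+\mathbf 1\{\theta\notin\Psi_i(t)\}$.
> 2. Let $y_i(\theta,r)$ be the largest of $a_i(\theta,r)$ and the values $\max^{(f+1)}_{P\in\mathcal B}\hat z_{P,i}(\theta,r-1)$, over the bundles $\mathcal B$ of $i$.
> 3. $u_i(\theta,r)=r-\min_{\theta'\ne\theta}y_i(\theta',r)$.
> 4. For each relayed route $P$, set $z_{P,i}(\theta,r)=\max\big\{y_i(\theta,r),\ \min\{\hat z_{P,i}(\theta,r-1),\,u_i(\theta,r)\}\big\}$.
>
> During the round, transmit the counters $y_i$ and $z_{P,i}$, and output a minimizer of $y_i(\cdot,r)$.

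Step 4 plays the role of the verdicts. It preserves the evidence needed on honest routes, and makes the relayed increments settle even on routes that the adversary controls.

Call a route *clean* if it avoids $\mathcal F$. A plan is *$(f,L)$-adequate* in the true scenario if:

- each bundle of a regular agent has at most $f$ routes that are not clean;
- for each $\theta\ne\theta^*$ there is $\delta:\mathcal R\to\{0,\dots,L\}$ such that every regular $i\notin\mathcal S(\theta^*,\theta)$ has a bundle with $f+1$ clean routes $P$ whose first agents $j$ satisfy $\delta(j)+|P|\le\delta(i)$.

**Theorem 2.** Suppose that the plan is $(f,L)$-adequate. Under Algorithm 2, against every adversary, each regular agent outputs $\theta^*$ at all times $t\ge2T+Q(L+2)$ and emits at most $2T+Q(2L+3)$ pulses.

*Proof.* By the closure properties and induction on $r$, all the sequences in the algorithm are counters. Let $\tau=\lceil(T-1)/Q\rceil$ be the number of rounds that start before $T$, so that $Q\tau\le T+Q-2$. For regular $i$, we have $a_i(\theta^*,r)\le\tau$. If also $i\in\mathcal S(\theta^*,\theta)$, then $a_i(\theta,r)\ge r-\tau$.

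We first show that
$$y_i(\theta^*,r)\le\tau\qquad(i\in\mathcal R), \tag{3}$$
and that the same bound holds for $z_{P,i}(\theta^*,r)$ on clean routes. Assume both bounds in round $r-1$. At most $f$ values in any bundle then exceed $\tau$, so Step 2 gives (3) in round $r$. Step 4 then gives the bound on clean routes.

Now fix $\theta\ne\theta^*$. By (3), $u_j(\theta,r)\ge r-\tau$ for every regular $j$. We prove by induction on $\delta(i)$ that
$$y_i(\theta,r)\ge r-\tau-\delta(i)\ge r-\tau-L\qquad(i\in\mathcal R,\ r\ge0). \tag{4}$$
This holds for sources. For any other $i$, consider one of its $f+1$ designated routes, with first agent $j$. The induction hypothesis applies to $j$. By Step 4 and the lower bound on $u$, the $p$-th relay has $z(\theta,r)\ge r-\tau-\delta(j)-p$. Hence $\hat z_{P,i}(\theta,r-1)\ge r-\tau-\delta(j)-|P|$, and Step 2 gives (4).

By (3) and (4), $\theta^*$ is the unique minimizer from round $2\tau+L+1$ onward. This round starts by time $2T+Q(L+2)$.

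Finally, consider any counter transmitted by a regular agent $i$, including those on routes that are not clean. If it concerns $\theta\ne\theta^*$, it is at least $y_i(\theta,r)\ge r-\tau-L$. If it concerns $\theta^*$, it is at most $\max\{y_i(\theta^*,r),u_i(\theta^*,r)\}$, which is at most $\tau+L$ by (3) and (4). Each counter therefore costs at most $2(\tau+L)+1$ pulses. Multiplying by $Q$ gives the stated bound. ∎

Following [6], a network is *strongly $(2f+1)$-robust with respect to* $\mathcal S$ if every nonempty subset of $\mathcal V\setminus\mathcal S$ contains an agent with at least $2f+1$ in-neighbors outside that subset.

**Corollary 2.** Theorem 2 applies in the following cases.

1. There are no faults, the network is strongly connected, and global identifiability holds. Here $Q=m$ and $L=D$. In addition, no agent transmits after time $2T+m(D+3)$.
2. Each regular agent has at most $f$ faulty in-neighbors, and the network is strongly $(2f+1)$-robust with respect to every $\mathcal S(\theta,\theta')$. Here $Q=m$ and $L=n$.
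3. The labeled network is known and has $f$-fans, and $|\mathcal F|\le f$. Here $Q=nm^3$ and $L=n$.

In cases 1 and 2, the agents need only tell their incoming links apart. They need neither identifiers nor any bound on the size or diameter.

*Proof.* In cases 1 and 2, give each agent one bundle consisting of its incoming edges. There are no relays. In case 1, take $f=0$ and let $\delta$ be the distance from $\mathcal S(\theta^*,\theta)$. In case 2, set $\delta=0$ on the sources. Robustness lets us list the other agents so that each has $2f+1$ in-neighbors among the sources and the earlier agents. For a regular agent, at least $f+1$ of these are regular. Let $\delta$ be the position in the list.

In case 3, give agent $i$ one bundle of $2f+1$ paths, sharing only $i$, for each pair of states for which it is not a source. At most $f$ routes in a bundle of a regular agent meet $\mathcal F$. Take $\delta=0$ on sources and $\delta=n$ elsewhere. An agent relays at most one route per bundle, so it transmits at most $m\big(1+(n-1)\binom m2\big)\le nm^3$ counters.

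It remains to bound the last transmission in case 1. Step 2 gives
$$y_i(\theta,r)=\max_j a_j(\theta,r-d(j,i)),$$
with counters equal to 0 at negative arguments. Let $r\ge2\tau+D$. The terms with $\theta\in\Theta_j^{\theta^*}$ are constant from this round on, and are at most $\tau$. The other terms are at least $\tau$ and increase by 1 in every subsequent round. All increments are therefore constant from round $2\tau+D+1$ onward. That round ends by time $2T+m(D+3)$. ∎

By Corollary 1, the graph condition in case 3 cannot be weakened.

## 7 An Example: The Last Transmission Can Be Postponed

Let $m=2$, and consider seven agents joined by bidirectional links. Agents $4,5,6,7$ form a complete graph and have constant signals. For $k=1,2,3$, agent $k$ is a source whose only neighbor is $k+3$. The sources have independent signals.

This network has $1$-fans, so both of our algorithms tolerate one Byzantine agent. It does not satisfy the robustness condition of [6] for $f=1$, since no agent in $\{4,5,6,7\}$ has two in-neighbors outside that set. It also shows that the bound on the last transmission in case 1 of Corollary 2 has no general Byzantine counterpart.

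**Proposition 1.** Consider any algorithm on this network, possibly randomized, for which $\hat\theta_7(t)\to\theta^*$ almost surely under each state when there are no faults. For every $t_0$ there are a fault set of size at most 1 and an adversary such that, under $\theta_1$, some regular agent transmits after $t_0$ with probability at least $1/4$.

*Proof.* Define four experiments with true state $\theta_1$. Experiment 0 has no faults. In experiment $k\in\{1,2,3\}$, agent $k$ is faulty. It runs the algorithm, but after $t_0$ it replaces its signals by fresh samples from $l_k(\cdot|\theta_2)$.

Fix the random seeds of all agents. By Fubini's theorem, for almost every choice the resulting deterministic algorithm still converges almost surely under both states without faults. Fix also the signals up to $t_0$. This history has positive probability under both states. Suppose that, in each of the four experiments, the regular agents stay silent after $t_0$ with positive conditional probability.

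Experiment 0 shows that agent 7, if nothing is sent to it after $t_0$, stays silent and converges to $\theta_1$. Experiment $k$ gives a set $E_k$ of future signal sequences of agent $k$, of positive probability under $\theta_2$, with the following property. If $k$ hears nothing and $k+3$ hears only $k$, then $k+3$ stays silent.

Now let the state be $\theta_2$, with no faults. With positive probability, the fixed history occurs and the future signals lie in $E_1\times E_2\times E_3$. By induction on time, agents $4,\dots,7$ then never transmit after $t_0$. Agent 7 converges to $\theta_1$, a contradiction.

Thus, for almost all seeds and every history, at least one experiment produces a regular transmission after $t_0$ with conditional probability 1. The seeds and the history have the same law in all four experiments. So the four unconditional probabilities sum to at least 1. ∎

The tail bound on $T$ is uniform over these experiments. Consequently, no function of $T$ and the model can bound the time of the last transmission against all adversaries.

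## 8 Conclusions and Extensions

We showed that, on static networks, finite-time learning with finitely many pulses is possible under exactly the conditions that permit asymptotic learning with unlimited communication. This holds for all prior knowledge and all families of Byzantine fault sets. The adversary may postpone the last pulse, but it cannot push the learning time or the number of pulses beyond bounds determined by the model and by $T$. For standard fault models, clamped counters achieve finite communication with explicit polynomial bounds.

Several questions remain. We have not shown that our bounds on the number of pulses are optimal. Our polynomial bounds at the optimal fault threshold require a known network, whereas Corollary 1 gives much larger constants for unknown networks. Finally, both algorithms use fixed, reliable links, on which silence means that nothing has changed. It would be interesting to determine for which time-varying networks the equivalence survives.
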